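# HOW MUCH LIKELIHOOD ERROR SURVIVES SELF-NORMALIZATION: SHARP WORST-CASE BUDGETS FOR TRUNCATED LOG-DETERMINANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncating the log-determinants of a $K$-step Lipschitz flow sampler at order $m$ causes a likelihood error of size up to $d/K^m$ in dimension $d$. Self-normalized importance sampling discards the mean of this error, and for product flows the remainder is smaller by a factor $\sqrt d$. We show that this saving can disappear, even for exact flows with dimension-free operator-norm bounds on all spatial derivatives. We construct straight flows of this kind from the standard Gaussian to itself. Euler's method solves them exactly and their exact weights are constant. Yet the total-variation bias of the truncated weights tends to $1$ whenever $2\le K=o(d^{1/\max(m,2)})$. This threshold is sharp among straight, exact, Lipschitz flows onto log-smooth targets, so on that class a second trace does not lower the order of the budget. Without straightness, the first-order rule can need $K$ of order $d$. More generally, suppose the Jacobian is $M$-Lipschitz in Frobenius norm, with $M\le\sqrt d$ and with $M,K$ above constants. The worst-case bias for a Gaussian target is then of order $\min\{1,M\sqrt d/K^m\}$.

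## 1 INTRODUCTION

Importance sampling with a flow requires a log-determinant at every solver step, and a common economy is to keep only the first terms of its trace series. Anonymous (2026) studies the resulting likelihood error $\delta$. That paper certifies convergence of the exact-determinant log weight by an extrapolation $C_{\rm sc}$, corrects the first-order truncation by a second trace $c_K$, and converts per-sample bounds on $\delta$ into a bound on the bias. For a Lipschitz flow and a truncation of order $m$, the conversion asks for $K\gg d^{1/m}$ steps.

There is good reason to expect a much smaller budget. Proposition 3 of that paper shows that only the fluctuation of $\delta$ matters, and $\delta$ is a sum over $d$ eigenvalues. For linear flows it is constant. For product flows it fluctuates by $O(\sqrt d/K^m)$, so $K\gg d^{1/(2m)}$ suffices.

The obvious ways to force a larger fluctuation give up smoothness. Switching a product field on and off along one coordinate costs a derivative of size $\sqrt d$. Reducing the amplitude and raising the frequency repairs the first derivative, but makes the second one large.

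We show that smoothness nevertheless does not give the square root. There are three main results.

- **An exact sampler with maximal bias.** On one family of smooth straight flows from the Gaussian to itself, every fixed rule of order $m\ge2$ needs order $d^{1/m}$ steps (Theorem 3). This covers the $c_K$ correction, the Heun and RK4 likelihoods, Padé approximants and Richardson extrapolation.
- **Matching upper bounds, with one exception to the exponent.** On straight exact flows onto log-smooth targets, the first-order error is a difference of divergences, and divergences do concentrate. The uncorrected and corrected rules therefore have the same worst-case budget, $\sqrt d$ (Theorem 4).
- **The full range between the two scalings.** The Frobenius-norm Lipschitz constant of the Jacobian determines the worst-case bias up to constants (Theorem 5). The bias can also be close to $1$ while the effective sample size tends to $1$ and $C_{\rm sc}$ tends to $0$ (Proposition 6).

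Table 1: Order of the worst-case budget for a small constant bias. Flows are regular (Sec. 3) and targets are Lipschitz images of the Gaussian. Every lower bound uses the Gaussian target.

| flows | first-order truncation | rule of order $m\ge2$ |
|---|---|---|
| all | $d$ | $d^{1/m}$ |
| curvature at most $M$, where $M_0\le M\le\sqrt d$ | $M\sqrt d$ | $(M\sqrt d)^{1/m}$ |
| straight and exact, log-smooth target | $\sqrt d$ | $d^{1/m}$ |

## 2 RELATED WORK

**Truncated log-determinants.** Behrmann et al. (2019) bound the truncation error linearly in $d$, and Chen et al. (2019) remove its mean by randomization. Grenioux & Noble (2026) use truncated series inside Boltzmann generators. Sao (2026) studies what trace powers determine about the log-determinant of one matrix. Feng & Shang (1995) show that standard integrators fail to preserve volume already for linear fields. An error for one matrix or one linear field is a constant, which self-normalization removes. A lower bound on the bias needs very different spectra to coexist in one smooth flow.

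**Concentration of Jacobian spectra.** The scaling $d^{1/(2m)}$ is familiar from product analyses such as Beskos et al. (2013). The closest result beyond products is that of Klartag & Kolesnikov (2015). For a $C^1$ optimal transport map $T$ between log-concave measures, the logarithms of the eigenvalues of $\nabla T$ satisfy a Poincaré inequality with constant $4$. If $T$ is also Lipschitz, this gives $\operatorname{Var}\operatorname{tr}(\nabla T)^2=O(d)$. Our Gaussian-preserving map has variance of order $d^2$, so bounds on all derivatives cannot replace optimality in their theorem.

**Borrowed techniques.** Wigner-type Hessians of random landscapes are well known (Fyodorov, 2004; Auffinger et al., 2013). Our landscape is the overlap of a random tensor with product vectors, as in Gross et al. (2009). We cut out its exceptional points using the decomposition of sparse sets into islands (Gács, 2001; Durand et al., 2012). The concentration of divergences uses a change of variables in the spirit of Ramer (1974).

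## 3 PRELIMINARIES

**Flows.** Time runs from the source $z\sim\gamma=\mathcal N(0,I_d)$ at $t=0$ to the sample at $t=1$. Norms of derivatives are multilinear operator norms. A family of velocity fields $v$ is *regular* if $\|\nabla_x^kv\|\le L_k$ everywhere for all $k\ge1$, with $L_k$ independent of $d$. In our constructions the $L_k$ are absolute constants. The *curvature* of $v$ is
$$M(v)=\sup_{x,\,t,\,|u|=1}\|\partial_u\nabla v(x,t)\|_F\ \le\ L_2\sqrt d .$$
A flow is *exact* if its time-one map $T$ sends $\gamma$ to the target $p$. A target is *log-smooth* if $\nabla^2\log p$ is bounded independently of $d$.

**Likelihood rules.** Let $h=1/K$, and let $J^{(k)}$ be $\nabla v$ at the $k$th Euler iterate. A *rule of order* $m\ge1$ is a fixed real power series $f$, convergent near $0$, with
$$r(s):=\log(1+s)-f(s)=\kappa s^{m+1}+O(s^{m+2}),\qquad\kappa\ne0.$$
The rule replaces each $\log\det(I+hJ^{(k)})$ by $\operatorname{tr}f(hJ^{(k)})$. Write $f_m$ for the degree-$m$ Taylor polynomial of $\log(1+s)$. Anonymous (2026) deploys $f_1$, and the $c_K$ correction turns it into $f_2$.

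**Bias.** All Euler steps below are orientation-preserving diffeomorphisms. If $q_K$ is the exact density of the sampler, the likelihood error is
$$\delta=\log q^{\rm dep}-\log q_K=\sum_{k=0}^{K-1}\Big[\log\det(I+hJ^{(k)})-\operatorname{tr}f(hJ^{(k)})\Big].\tag{1}$$
As the sample size grows, self-normalized estimates with weights $w=p/q^{\rm dep}$ converge to expectations under $p^{\rm dep}\propto pe^{-\delta}$. We put
$$\mathrm{Bias}=\mathrm{TV}(p^{\rm dep},p),\qquad \mathrm{ESS}=(\mathbb E_{q_K}w)^2/\,\mathbb E_{q_K}w^2 .$$
Thus $\mathrm{Bias}$ is the largest limiting error of an observable with values in $[0,1]$.

Let $g_K(z)$ be the exact log weight $\log(p/q_K)$ at the sample produced from $z$. The only property of $C_{\rm sc}$ that we need is
$$C_{\rm sc}\le C\big(|g_K-g_{2K}|+|g_{2K}-g_{4K}|\big).$$

**Straight flows.** A flow is *straight* if each $T_t=(1-t)\,\mathrm{id}+tT$ is a diffeomorphism and $v(T_tz,t)=Tz-z$. Rectified flow aims at this property (Liu et al., 2023). Euler's method is then exact at every budget, so $C_{\rm sc}=0$. Along a trajectory, $J_t=\nabla v(T_tz,t)$ satisfies
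$$J_t=(\nabla T-I)\big((1-t)I+t\nabla T\big)^{-1},\qquad \dot J_t=-J_t^2 .\tag{2}$$

On straight flows, other standard schemes are also rules. An explicit Runge–Kutta method with weights $b_i$ and nodes $c_i=\sum_ja_{ij}\in[0,1]$ follows the trajectory exactly. By (2), it integrates the divergence using $f(s)=\sum_ib_is/(1+c_is)$. This has order $2$ for Heun and $4$ for RK4.

Likewise, running $f$ at budget $2K$ amounts to running $f(s/2)+f(s/(2+s))$ at budget $K$. Richardson combinations of rational rules are therefore rational rules. Their order is finite because the logarithm is not rational.

## 4 SHARP BUDGETS FOR SELF-NORMALIZED WEIGHTS

### 4.1 A small gradient can carry a full Hessian spectrum

We need a field of bounded length whose Jacobian has order $n$ eigenvalues of order one. Such a field can be switched on and off without making any derivative large. Let $\mu$ be the semicircle law on $[-2,2]$.

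**Lemma 1 (landscape).** There are absolute constants $C_k$ and, for each $n$, smooth functions $H:\mathbb R^n\to\mathbb R$ and $\chi:\mathbb R^n\to[0,1]$ such that:

(i) $\Delta H=-nH$.

(ii) For all $k\ge0$, $\|\nabla^k\chi\|\le C_k$ everywhere and $\|\nabla^kH\|\le C_k$ on $\operatorname{supp}\chi$.

(iii) Let $x$ be standard Gaussian and $n\to\infty$. With probability tending to one, $\chi=1$ on the unit ball around $x$. For every $j$, $n^{-1}\operatorname{tr}(\nabla^2H(x))^j\to\int a^j\,d\mu$ in probability.

The proof is in App. B. A plain union bound would lose a factor $\sqrt{\log n}$ in (ii), and the cutoff $\chi$ removes that loss.

### 4.2 One coordinate controls the spectrum of a Gaussian-preserving map

Define the $3\times3$ matrices
$$S(a)=\begin{pmatrix}a&1&0\\0&0&1\\1&0&0\end{pmatrix},\qquad j_t(a)=(S(a)-I)\big((1-t)I+tS(a)\big)^{-1}.$$

**Proposition 2 (the map).** There is an absolute $\varepsilon\in(0,1/8]$ and a regular family of straight flows in dimensions $d=3n+1$ with the following properties. The map $T$ preserves $\gamma$, fixes the first coordinate $\xi$, and satisfies $\big||Tz|-|z|\big|\le1$. For each $t\in[0,1]$ and each polynomial $g$ with $g(0)=0$,
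$$\frac1n\operatorname{tr}g(J_t)-\int\operatorname{tr}g\big(j_t(\varepsilon a\sin\xi)\big)\,d\mu(a)\ \longrightarrow\ 0\quad\text{in $\gamma$-probability}.\tag{3}$$

Since $\operatorname{tr}S(a)^2=a^2$, we get $n^{-1}\operatorname{tr}(\nabla T)^2\to\varepsilon^2\sin^2\xi$. This is the variance of order $d^2$ mentioned in Sec. 2.

*Proof idea.* Shear one block of coordinates by $\varepsilon\sin\xi\,\nabla H$, evaluated on another block. The identity $\Delta H=-nH$ allows a correction of size $n^{-1/2}$ that makes the shear preserve $\gamma$ exactly. A shear has only unit eigenvalues, so we compose it with a cyclic permutation of three blocks. App. C gives the proof. □

### 4.3 The lower bound and its tightness

**Theorem 3 (maximal bias for an exact sampler).** Take the flows of Proposition 2 and $p=\gamma$, so that all exact weights are equal. Let $d\to\infty$, with $K$ depending on $d$. Then $\mathrm{Bias}\to1$ in each of the following cases:

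(i) $f$ is any rule of order $m\ge2$, $K\to\infty$ and $K=o(d^{1/m})$.

(ii) $f=f_m$ with $m\ge1$, and $2\le K=o(d^{1/\max(m,2)})$.

**Theorem 4 (upper bounds).** Let $f$ have order $m$. Let $v$ be $C^2$ in space with $\|\nabla v\|\le L$, and let $p$ be the image of $\gamma$ under an $L$-Lipschitz map. There are $C$ and $K_0$, depending only on $f$ and $L$, such that for $K\ge K_0$:

(i) $\mathrm{Bias}\le C\min\{d,\ M(v)\sqrt d\}/K^m$.

(ii) If the flow is straight and exact and $\|\nabla^2\log p\|\le L$, then also $\mathrm{Bias}\le C\sqrt d/K$.

*Proof idea.* On a straight flow the leading error telescopes to $(\kappa/m)h^mD_m$, where
$$D_m=\operatorname{tr}J_0^m-\operatorname{tr}J_1^m .$$
For $m\ge2$, Proposition 2 makes $D_m/n$ converge to a nonconstant function of $\xi$. In contrast, $D_1$ is a difference of two divergences and fluctuates by only $O(\sqrt d)$. For $f_1$ the threshold is then set by the next term, $-h^2D_2/12$. Apps. D and E give the proofs. □

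### 4.4 Curvature determines the worst-case bias

**Theorem 5 (every curvature, every order).** For each rule of order $m\ge1$ there are constants $c,M_0,K_0>0$ with the following property. Whenever $M_0\le M\le\sqrt d$, there is a regular flow on $\mathbb R^d$, exact for $p=\gamma$ and with $M(v)\le M$, such that
$$\mathrm{Bias}\ \ge\ c\,\min\Big\{1,\ \frac{M\sqrt d}{K^m}\Big\}\qquad\text{for all }K\ge K_0 .$$
For $m\ge2$ the flow is straight.

This matches Theorem 4(i). The proof (App. F) uses about $d/M^2$ independent blocks of dimension about $M^2$.

## 5 CONSEQUENCES FOR THE DIAGNOSTICS

**Proposition 6 (large bias with perfect ESS).** Fix $\beta<1$. In each case below there is a target $p\propto\gamma e^{U(\xi)}$, with $U$ smooth, periodic and independent of $d$, for which $\mathrm{ESS}\to1$ and $\liminf\mathrm{Bias}\ge\beta$.

(i) The rule has order $m\ge2$, the flows are those of Proposition 2, and $K\sim c\,d^{1/m}$ for a suitable $c>0$. Here $C_{\rm sc}=0$ for every draw.

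(ii) The rule is $f_1$, $K$ is any sequence with $\sqrt d\ll K\ll d$, and the flows form a suitable regular family depending on that sequence. Here $C_{\rm sc}\to0$ in probability.

The proof is in App. G.

**Interpretation and scope.** The bridge lemma of Anonymous (2026) bounds the bias by the uncentered size of $\delta$. Theorem 5 with $M=\sqrt d$ shows that centering cannot improve the resulting worst-case rate for regular flows. Proposition 6 concerns ESS and the exact-determinant certificate. It does not say that the diagnostic $c_K$ is small.

The lower bounds concern fixed deterministic rules on uniform grids. They do not cover randomized determinant estimators or orders that grow with $d$. Regularity constrains spatial derivatives only. The flows are synthetic and the constants are not optimized, so we make no claim about a particular trained model.

## 6 CONCLUSION

A flow can be exact, straight and smooth uniformly in the dimension while a single coordinate controls its Jacobian spectrum. Self-normalization then removes at most a constant fraction of the leading error of any rule of order at least two, and the budget $d^{1/m}$ is necessary. A smaller budget needs further structure, such as a Frobenius bound on the curvature. Theorems 4 and 5 determine how much such a bound saves.

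## A NOTATION AND STANDING FACTS

Constants $c,C$ and those in $O(\cdot)$ never depend on $d$, $n$, $K$ or $M$. We use four standard facts (Vershynin, 2018; Pisier, 1986; Anderson et al., 2010).

- **Gaussian concentration.** If $F$ is $\ell$-Lipschitz, then $\mathbb E_\gamma e^{F-\mathbb EF}\le e^{\ell^2/2}$ and $\gamma(F>\mathbb EF+t)\le e^{-t^2/2\ell^2}$.
- **Maurey–Pisier.** For integrable $F\in C^1$, $\mathbb E_\gamma e^{F-\mathbb EF}\le\mathbb E_\gamma e^{\pi^2|\nabla F|^2/8}$.
- **Sudakov–Fernique.** Of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum.
- **Wigner.** Let $W$ be symmetric and $n\times n$, with zero diagonal and independent $\mathcal N(0,1/n)$ entries above it. Then $n^{-1}\operatorname{tr}W^j\to\int a^jd\mu$ in probability.

### A.1 From fluctuation to bias

**Lemma 7.** Under $p$, let $Y=\delta-\mathbb E\delta$ and $\sigma^2=\mathbb EY^2$.

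(i) If $\mathbb Ee^{-2Y}\le e^{b^2}$ with $b\ge0$, then $\mathrm{Bias}\le b$.

(ii) If $\mathbb EY^4\le A\sigma^4$, then $\mathrm{Bias}\ge\min\{1,\sigma\}/(128A)$.

(iii) Suppose that along a sequence, $(\delta-b_n)/s_n$ converges in law to an atomless limit, where $b_n,s_n$ are constants and $s_n\to\infty$. Then $\mathrm{Bias}\to1$.

*Proof.* Put $\omega=e^{-Y}/\mathbb Ee^{-Y}$, so that $\mathrm{Bias}=\frac12\mathbb E|\omega-1|$.

(i) Jensen's inequality gives $\mathbb Ee^{-Y}\ge1$. Hence $\mathrm{Bias}\le\frac12(e^{b^2}-1)^{1/2}\le b$ for $b\le1$. The case $b>1$ is trivial.

(ii) We have $|\omega-1|\ge\frac12\min\{1,|\log\omega|\}$. With an independent copy $Y'$, the triangle inequality gives
$$\mathrm{Bias}\ge\tfrac18\,\mathbb E\min\{1,|Y-Y'|\}.$$
Now $\mathbb E(Y-Y')^2=2\sigma^2$ and $\mathbb E(Y-Y')^4\le16A\sigma^4$. By Paley–Zygmund, $|Y-Y'|\ge\sigma$ with probability at least $1/(16A)$.

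(iii) For any $B>0$, Markov's inequality gives
$$1-\mathrm{Bias}=\mathbb E\min\{1,\omega\}\le2e^{-B}+\mathbb P(|\log\omega|\le B).$$
The last event confines $(\delta-b_n)/s_n$ to an interval of length $2B/s_n$. Its probability tends to zero, because distribution functions converge uniformly when the limit is continuous. Let $B\to\infty$. □

### A.2 Divergences concentrate

**Lemma 8.** Let the density $e^{-V}$ be the image of $\gamma$ under an $L$-Lipschitz $C^1$ map $T$, and suppose $\|\nabla^2V\|\le L$. Let $u$ be an $L$-Lipschitz $C^1$ vector field. Then, under $e^{-V}$,
$$\mathbb E\exp\big(s(\operatorname{div}u-\mathbb E\operatorname{div}u)\big)\le e^{Cs^2d}\qquad\text{for }|s|\le c,$$
where $c,C$ depend only on $L$. In particular $\operatorname{Var}(\operatorname{div}u)\le Cd$.

*Proof.* Subtract a constant so that $\mathbb Eu=0$. Put $F=u\cdot\nabla V$. Integration by parts gives $\mathbb E\nabla V=0$ and $\mathbb EF=\mathbb E\operatorname{div}u$.

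The maps $u\circ T$ and $\nabla V\circ T$ are centered and Lipschitz, so their lengths are at most $C(|z|+\sqrt d)$. The same bound follows for $|\nabla(F\circ T)|$. For small $|s|$, Maurey–Pisier and a Gaussian integral give
$$\mathbb Ee^{s(F-\mathbb EF)}\le e^{Cs^2d},\qquad \mathbb Ee^{C's^2(d+|u|^2)}\le e^{Cs^2d},\tag{4}$$
where $C'$ is the constant in (5) below.

For $|s|L\le\frac12$ the map $x\mapsto x+su(x)$ is a diffeomorphism. Also, $\log\det(I+X)\ge\operatorname{tr}X-d\|X\|^2$ when $\|X\|\le\frac12$. Changing variables,
$$1=\mathbb E\big[\det(I+s\nabla u)\,e^{V(x)-V(x+su)}\big]\ge\mathbb E\,e^{s(\operatorname{div}u-F)-C's^2(d+|u|^2)}.\tag{5}$$
The product of the three exponentials in (4) and (5) is $e^{s(\operatorname{div}u-\mathbb EF)}$. Hölder's inequality with exponents $3,3,3$ gives the claim for $s/3$. Taking $s=\pm c/\sqrt d$ bounds the variance. □

### A.3 The error on a straight flow

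Suppose $\|J_t\|\le L$ and $K$ is large. Then $\delta=\sum_k\operatorname{tr}r(hJ_{kh})$. By (2), $\frac{d}{dt}J_t^m=-mJ_t^{m+1}$. Replacing a Riemann sum by its integral gives, uniformly in $z$,
$$\delta=\kappa h^m\int_0^1\operatorname{tr}J_t^{m+1}dt+O(dh^{m+1})=\frac\kappa mh^mD_m+O(dh^{m+1}).\tag{6}$$
For $f_1$ we have $\delta=\int_0^1\operatorname{tr}J_t\,dt-h\sum_k\operatorname{tr}J_{kh}$. The Euler–Maclaurin formula and (2) give
$$\delta=-\frac h2D_1-\frac{h^2}{12}D_2+O(dh^3).\tag{7}$$

## B PROOF OF LEMMA 1

We define a random function (B.1), cut out the places where it is large (B.2), show that the cutoff rarely acts (B.3), and fix a realization (B.4).

### B.1 The random function

Let $\mathbf g$ be a standard Gaussian vector in $(\mathbb R^2)^{\otimes n}$, and set
$$G(x)=\Big\langle\mathbf g,\ \bigotimes_{i=1}^n(\cos x_i,\sin x_i)\Big\rangle,\qquad H=G/\sqrt n .$$
The function $G$ extends to an entire function on $\mathbb C^n$. Since $\partial_i^2G=-G$, property (i) holds.

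The modulus $|G|$ is $\pi\mathbb Z^n$-periodic. On $\mathbb R^n/\pi\mathbb Z^n$ we use the metric
$$\rho(x,y)=\Big(\sum_i\sin^2(x_i-y_i)\Big)^{1/2}=|E(x)-E(y)|,\qquad E(x)=\tfrac12(\cos2x_i,\sin2x_i)_{i\le n}\in\mathbb R^{2n}.$$
For $j\ge1$ we have $\|\nabla^jE\|\le2^{j-1}$.

For complex arguments, $\mathbb E\,G(z)\overline{G(z')}=\prod_i\cos(z_i-\bar z_i')$. For real $a,b$,
$$|\cos(a+ib)|^2=1-\sin^2a+\sinh^2b\le e^{-\sin^2a+\sinh^2b}.$$
For a real vector $b$, $\sum_i\sinh^2b_i\le\sinh^2|b|$. Hence for real $x,y$ and $\zeta,\zeta'\in\mathbb C^n$ of length at most $4$,
$$\big|\mathbb E\,G(x+\zeta)\overline{G(y+\zeta')}\big|\le Ce^{-(\rho(x,y)-8)_+^2/2}\le Ce^{-\rho(x,y)}.\tag{8}$$

Put $G^*(x)=\sup_{\zeta\in\mathbb C^n,\,|\zeta|\le3}|G(x+\zeta)|$. By (8), the holomorphic map $\zeta\mapsto G(x+\zeta)\in L^2$ is bounded on $|\zeta|\le4$. Cauchy's estimate makes it $C$-Lipschitz on $|\zeta|\le3$. Compare its real and imaginary parts with a linear Gaussian process on a ball of $\mathbb R^{2n}$. Sudakov–Fernique gives
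$$\mathbb EG^*(x)\le C_*\sqrt n.\tag{9}$$

### B.2 The cutoff

Fix a maximal set $\mathcal N$ with pairwise $\rho$-distances at least $1$. By volume comparison in $\mathbb R^{2n}$, a $\rho$-ball of radius $R$ contains at most $(2R+1)^{2n}$ of its points. Let $\Lambda>C_*$ be an absolute constant chosen in B.3, and let $R_k=100^k$. Define
$$X_0=\{x\in\mathcal N:\ G^*(x)>\Lambda\sqrt n\},$$
$$X_{k+1}=\{x\in X_k:\ R_k<\rho(x,y)\le10R_k\text{ for some }y\in X_k\}.$$
These sets are eventually empty, since $\rho\le\sqrt n$.

Let $Z_k$ be a maximal subset of $X_k\setminus X_{k+1}$ with pairwise distances greater than $R_k$. By the definition of $X_{k+1}$, these distances exceed $10R_k$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Put
$$\chi=\prod_k\chi_k,\qquad\chi_k(x)=1-\sum_{y\in Z_k}\psi\big(\rho(x,y)^2/R_k^2\big).$$

The summands of $\chi_k$ have disjoint supports. Each is a fixed radial function of $(E(x)-E(y))/R_k$. Thus $0\le\chi_k\le1$ and $\|\nabla^j\chi_k\|\le C_j/R_k$ for $j\ge1$. Since $\sum_kR_k^{-1}<\infty$, Leibniz's rule bounds each derivative of $\chi$ independently of $n$.

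Every point of $X_0$ lies within $R_k$ of $Z_k$ for some $k$. So $\chi$ vanishes on the open set $\{\rho(\cdot,X_0)<1\}$. Any $x\in\operatorname{supp}\chi$ is therefore at $\rho$-distance less than $1$ from a point of $\mathcal N\setminus X_0$.

That point has a representative within Euclidean distance $\pi/2$ of $x$, because $|\sin s|\ge2|s|/\pi$ for $|s|\le\pi/2$. Hence $|H|\le\Lambda$ on the complex unit ball around $x$. Cauchy's estimates and polarization prove (ii) for every realization of $\mathbf g$.

### B.3 The cutoff rarely acts

Define tuples of $2^k$ net points, called $k$-trees, as follows. The $0$-tree rooted at $x$ is $(x)$. A $(k+1)$-tree rooted at $x$ joins a $k$-tree rooted at $x$ to a $k$-tree rooted at some $y$ with $R_k<\rho(x,y)\le10R_k$. By induction, each $x\in X_k$ is the root of a $k$-tree with all entries in $X_0$.

*Counting.* Let $N_k$ be the largest number of $k$-trees with a given root. Then $N_0=1$ and $N_{k+1}\le(21R_k)^{2n}N_k^2$. Therefore
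$$\log N_k\le2^kn\sum_{j\ge0}2^{-j}\log(21R_j)\le C2^kn .$$

*Separation.* The entries of a $j$-tree lie within $\sum_{i<j}10R_i\le R_j/9$ of its root. So the two halves of a $(j+1)$-tree are at distance at least $R_j/2$. For a $k$-tree $(x_i)$ this gives
$$\sum_{i,i'}e^{-\rho(x_i,x_{i'})}\le2^k\Big(1+\sum_{j\ge0}2^je^{-R_j/2}\Big)\le C2^k.\tag{10}$$

*Probability.* The sum $\sum_iG^*(x_i)$ is the supremum of the linear forms
$$\mathbf g\mapsto\operatorname{Re}\sum_i\vartheta_iG(x_i+\zeta_i),\qquad|\vartheta_i|=1,\quad|\zeta_i|\le3.$$
By (8) and (10), each form has variance at most $C2^k$. The sum is therefore $(C2^k)^{1/2}$-Lipschitz in $\mathbf g$. Gaussian concentration, (9) and a union bound over trees give
$$\mathbb P(x\in X_k)\le\exp\big((C-c(\Lambda-C_*)^2)\,2^kn\big).$$

Now fix $x\in\mathbb R^n$. If $\chi\ne1$ somewhere in the unit ball around $x$, then for some $k$ the set $X_k$ meets the $\rho$-ball of radius $4R_k$ around $x$. This has probability at most
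$$\sum_{k\ge0}(9R_k)^{2n}\exp\big((C-c(\Lambda-C_*)^2)\,2^kn\big)\le e^{-n},\tag{11}$$
once $\Lambda$ is a sufficiently large absolute constant.

### B.4 Fixing a realization

At a fixed real $x$, the tensor $\bigotimes_i(\cos x_i,\sin x_i)$ and its derivatives $\partial_i\partial_j$, $i<j$, are orthonormal. Hence $\nabla^2H(x)=W-H(x)I$, where $W$ is as in Wigner's theorem and $H(x)\sim\mathcal N(0,1/n)$. Their joint law does not depend on $x$. Set
$$Q_n=\mathbf 1\{\chi\not\equiv1\text{ on the unit ball around }x\}+\sum_{j\ge1}2^{-j}\min\Big\{1,\Big|\tfrac1n\operatorname{tr}(\nabla^2H(x))^j-\int a^jd\mu\Big|\Big\}.$$
By (11) and Wigner's theorem, $\mathbb E_{\mathbf g}\mathbb E_xQ_n\to0$. For each $n$ choose $\mathbf g$ with $\mathbb E_xQ_n$ no larger than this average. This proves (iii). □

## C PROOF OF PROPOSITION 2

### C.1 A shear that preserves the Gaussian

Write $z=(\xi,x,y,y')\in\mathbb R\times(\mathbb R^n)^3$. With $\psi$ as in B.2, put
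$$\alpha(z)=\varepsilon\sin\xi\ \chi(x)\ \psi\Big(\frac{|x|^2+|y|^2}{n}\Big),\qquad B(z)=\frac{\alpha(z)}n\nabla^2H(x).$$
Let $u$ be the vector field with $u^\xi=0$, $u^{y'}=0$ and
$$u^x_j=\sum_i(\partial_{y_i}-y_i)B_{ij},\qquad u^y_i=-\sum_j(\partial_{x_j}-x_j)B_{ij}.$$
The operators $\partial_{x_j}-x_j$ and $\partial_{y_i}-y_i$ commute. Hence $\operatorname{div}u-z\cdot u=0$, that is, $\operatorname{div}(\gamma u)=0$. Using $\Delta H=-nH$,
$$u^x=\tfrac1n\nabla^2H\,(\nabla_y\alpha-\alpha y),\qquad u^y=\alpha\nabla H-\tfrac1n\nabla^2H\,(\nabla_x\alpha-\alpha x).\tag{12}$$

On $\operatorname{supp}\alpha$ we have $|x|,|y|\le3\sqrt n$, and Lemma 1(ii) applies. For each $k\ge0$, the $k$th derivatives of the two terms with a factor $1/n$ are therefore $O_k(\varepsilon/\sqrt n)$. Those of $\alpha\nabla H$ are $O_k(\varepsilon)$.

Let $\Phi$ be the time-one map of $u$. It preserves $\gamma$ and fixes $\xi$. Grönwall's inequality bounds each derivative of $\Phi$ independently of $n$. Choose $\varepsilon\le1/8$ so small that
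$$|\Phi(z)-z|\le\tfrac14,\qquad\|\nabla\Phi-I\|\le\tfrac14,\qquad\varepsilon C_2\le\tfrac14.$$

### C.2 The straight flow

Let $\Pi(\xi,x,y,y')=(\xi,y,y',x)$ and $T=\Pi\circ\Phi$. Then $T$ preserves $\gamma$, fixes $\xi$, and changes lengths by at most $1/4$.

The eigenvalues of the orthogonal matrix $\Pi$ are cube roots of unity. So all singular values of the normal matrix $(1-t)I+t\Pi$ are at least $1/2$. The map $T_t$ differs from this linear map by a $\frac14$-Lipschitz map. By the contraction principle, $T_t$ is a diffeomorphism with a $4$-Lipschitz inverse.

The chain rule now bounds every spatial derivative of order $k\ge1$ of $v(\cdot,t)=(T-\mathrm{id})\circ T_t^{-1}$. The flow is therefore straight and regular.

### C.3 The spectrum

With probability tending to one, $\chi=1$ on the unit ball around $x$ and $|x|^2+|y|^2\le3n$. Work on this event, and put $A=\varepsilon\sin\xi\,\nabla^2H(x)$. Then $\|A\|\le1/4$.

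The trajectory of $u$ from $z$ stays in the region where $\alpha=\varepsilon\sin\xi$. By (12), its $x$-component moves by $O(n^{-1/2})$. Along this trajectory, the Jacobian of $u$ in the variables $(x,y,y')$ is therefore $N+O(n^{-1/2})$. Here $N$ has the block $A$ in position $(y,x)$ and is otherwise zero.

Since $N^2=0$, the corresponding block of $\nabla\Phi$ is $I+N+O(n^{-1/2})$. The corresponding block of $\nabla T$ is
$$\begin{pmatrix}A&I&0\\0&0&I\\I&0&0\end{pmatrix}+O(n^{-1/2})\quad\text{in operator norm}.$$
The $\xi$-row of $J_t$ is zero, so only this block contributes to $\operatorname{tr}g(J_t)$. The inverse in (2) has norm at most $4$, both for the true block and for the displayed matrix. Diagonalizing the symmetric matrix $A$ gives
$$\operatorname{tr}g(J_t)=\operatorname{tr}e(A)+O(\sqrt n),\qquad e(a)=\operatorname{tr}g(j_t(a)).$$
The singular-value bound of C.2 also shows that $e$ is analytic for $|a|<1/2$. Its power series converges uniformly on $|a|\le1/4$. Applying Lemma 1(iii) term by term proves (3). □

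## D PROOF OF THEOREM 3

For $e$ analytic on $|a|<1/2$, write
$$e^\sharp(\xi)=\int e(\varepsilon a\sin\xi)\,d\mu(a).$$
The odd moments of $\mu$ vanish and its even moments are positive. So $e^\sharp$ is nonconstant whenever $e(a)+e(-a)$ is nonconstant. In that case $e^\sharp(\xi)$ has an atomless law, since $e^\sharp$ is analytic.

Because $T$ preserves $\gamma$, the law of $\delta$ under $p$ is its law for $z\sim\gamma$.

### D.1 Growing budgets

By (3), $D_m/n\to P_m^\sharp(\xi)$ in probability, where
$$P_m(a)=\operatorname{tr}(S-I)^m-\operatorname{tr}(I-S^{-1})^m,\qquad S^{-1}=\begin{pmatrix}0&0&1\\1&0&-a\\0&1&0\end{pmatrix}.$$
Expand both traces over closed walks on three indices.

In $S-I$, the variable $a$ occurs only in position $(1,1)$, and a nonconstant closed walk must go around the three-cycle. The first trace is thus $(a-1)^m$ plus terms of degree at most $\max(m-3,0)$.

In $I-S^{-1}$, the variable occurs in one off-diagonal position, which a walk cannot use twice in succession. The second trace thus has degree at most $m/2$.

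For even $m\ge2$, the coefficient of $a^m$ in $P_m$ is $1$. For odd $m\ge3$, the coefficient of $a^{m-1}$ is $-m$. Hence $P_m^\sharp$ is nonconstant for every $m\ge2$.

By (6), $\delta/(nh^m)\to(\kappa/m)P_m^\sharp(\xi)$ when $K\to\infty$. If $K=o(d^{1/m})$, then $nh^m\to\infty$, and Lemma 7(iii) proves part (i).

Next take $f_1$, with $K\to\infty$ and $K=o(\sqrt d)$. We have
$$D_1=\operatorname{div}v(z,0)-\operatorname{div}v(Tz,1),\tag{13}$$
so Lemma 8 gives $\operatorname{Var}D_1=O(n)$. Hence $(D_1-\mathbb ED_1)/(nh)\to0$ in probability. By (7),
$$\frac{\delta+\frac h2\mathbb ED_1}{nh^2}\ \longrightarrow\ -\frac1{12}P_2^\sharp(\xi),$$
and Lemma 7(iii) applies again.

### D.2 Fixed budgets

Passing to subsequences, it remains to treat $f_m$ at a fixed $K\ge2$. The log-determinants in (1) sum to
$$\log\det\nabla T=\tfrac12(|Tz|^2-|z|^2)=O(|z|+1).$$
By (3), $\delta/n\to e^\sharp(\xi)$ in probability, where $e$ is the rational function
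$$e(a)=-\sum_{k=0}^{K-1}\operatorname{tr}f_m\big(hj_{kh}(a)\big).$$

The eigenvalues $\lambda$ of $S(a)$ solve $a=\lambda-\lambda^{-2}$. Those of $j_t(a)$ are $(\lambda-1)/(1-t+t\lambda)$. The term $k=0$ is a polynomial. For $k\ge1$ put $\tau_k=k/(K-k)$. The $k$th term can be singular only when $\lambda=-1/\tau_k$, that is, at
$$a_k=-(\tau_k^{-1}+\tau_k^2)<0.$$
There $da/d\lambda=1-2\tau_k^3$, which is nonzero because $\tau_k$ is rational. So exactly one eigenvalue of $j_{kh}(a)$ diverges as $a\to a_k$. Since $f_m$ is a nonconstant polynomial, the $k$th term has a pole at $a_k$.

On $[1/(K-1),K-1]$, the convex function $\tau^{-1}+\tau^2$ attains its maximum only at $K-1$. No other term can therefore cancel the pole at $a_{K-1}$.

Thus $e$ has a pole on the negative axis and none on the positive axis, and $e(a)+e(-a)$ is nonconstant. Lemma 7(iii) completes part (ii). □

## E PROOF OF THEOREM 4

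Take $K_0$ so large that $hL\le1/2$ and $hL$ is at most half the radius of convergence of $r$. Then $\delta=\sum_k\operatorname{tr}r(hJ^{(k)})$.

(i) We have $|\delta|\le Cdh^m$. Hoeffding's lemma and Lemma 7(i) give $\mathrm{Bias}\le Cdh^m$.

For a unit vector $u$, Cauchy–Schwarz gives
$$|\partial_u\operatorname{tr}r(h\nabla v)|=h\,\big|\operatorname{tr}\big(r'(h\nabla v)\,\partial_u\nabla v\big)\big|\le Ch^{m+1}\sqrt d\,M(v).$$
Each Euler iterate is a Lipschitz function of the final sample, with constant at most $(1-hL)^{-K}\le e^{2L}$. So $\delta$ is $Ch^m\sqrt d\,M(v)$-Lipschitz. Since $p$ is a Lipschitz image of $\gamma$, Gaussian concentration and Lemma 7(i) give the second bound.

(ii) By (6), $\delta=\kappa_1hD_1+O(dh^2)$, where $\kappa_1=\kappa$ if $m=1$ and $\kappa_1=0$ otherwise. The map $T=\mathrm{id}+v(\cdot,0)$ is $(1+L)$-Lipschitz. Lemma 8 therefore applies to the first term of (13) under $\gamma$, and to the second under $p$.

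For large $K$, Cauchy–Schwarz gives $\mathbb Ee^{-2(\delta-\mathbb E\delta)}\le e^{Cdh^2}$. Lemma 7(i) finishes the proof. □

## F PROOF OF THEOREM 5

### F.1 One block

We first find a regular exact flow for the Gaussian target, in dimension $b=3n+1$ or $b=n+1$, such that
$$|\delta|\le Cbh^m,\qquad\operatorname{Var}_\gamma\delta\ge c\,b^2h^{2m}\qquad(n\ge n_0,\ K\ge K_0).\tag{14}$$

*Order $m\ge2$.* Use Proposition 2. The variables $D_m/n$ are uniformly bounded, and by D.1 they converge in probability to a nonconstant limit. Their variances are thus bounded below for large $n$. Now (14) follows from (6).

*Order $m=1$.* Put $F=\chi\nabla H$. On $\mathbb R\times\mathbb R^n$, for $0<\eta\le1$, use
$$v(\xi,x,t)=\big(0,\ \eta\cos(2\pi t)\sin\xi\ F(x)\big).\tag{15}$$
This field and all its derivatives are bounded independently of $n$. Its time-one map is the identity, because it is an autonomous field multiplied by a function of time with integral zero.

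Any two Euler iterates are within $C\eta$ of each other, and $n^{-1}\operatorname{tr}(\nabla F)^2$ is bounded and $C$-Lipschitz. Also, $h\sum_k\cos^2(2\pi kh)=1/2$ for $K\ge3$. Only the $x$-block of the Jacobian contributes to traces. Taking $x$ to be any one of the iterates, we get
$$\delta=\frac\kappa2\,nh\,\eta^2\sin^2\xi\ \Big(\frac1n\operatorname{tr}(\nabla F(x))^2+O(\eta)+O_f(h)\Big).\tag{16}$$
The constant in $O(\eta)$ is absolute.

Let $x$ be the last iterate, which is Gaussian under $p$. By Lemma 1(iii), the normalized trace in (16) tends to $1$ in $L^2$. Fixing a small absolute $\eta$ gives (14).

### F.2 Independent blocks

We may assume $L_2\ge1$. Choose the largest $n$ with $L_2\sqrt b\le M$. If $M_0$ is large enough, then $n\ge n_0$ and $cM^2\le b\le d$. Run $\ell=\lfloor d/b\rfloor$ copies of the block on disjoint sets of coordinates, and leave the other coordinates fixed.

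This direct sum keeps exactness and the bounds $L_k$, and it is straight if the block is. For a unit vector $u$ with block components $u_i$,
$$\|\partial_u\nabla v\|_F^2\le\sum_ibL_2^2|u_i|^2\le M^2.$$

Under $\gamma$, the error $\delta$ is a sum of $\ell$ independent copies of the block error. By (14), its variance satisfies
$$\sigma^2\ge c\,\ell b^2h^{2m}\ge c\,dM^2h^{2m}.$$
Again by (14), each centered summand is bounded by a constant times its standard deviation. The fourth central moment of the sum is therefore at most $C\sigma^4$. Lemma 7(ii) proves the theorem. □

## G PROOF OF PROPOSITION 6

If $U_0$ is analytic, periodic and nonconstant, Lemma 7(iii) shows that the measure proportional to $\gamma e^{sU_0(\xi)}$ has total-variation distance from $\gamma$ tending to $1$ as $s\to\infty$. This distance does not depend on $d$. In each case we fix $s$ so that it is at least $\beta$, and take $U=sU_0$. The claim about the bias then follows once $\mathrm{TV}(p^{\rm dep},\gamma)\to0$.

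(i) Take $U_0=(\kappa/m)P_m^\sharp$ and $K=\lceil(n/s)^{1/m}\rceil$. By (6) and D.1, $\delta-U(\xi)$ is uniformly bounded and tends to zero in $\gamma$-probability.

Since $q_K=\gamma$, the deployed weight is proportional to $e^{U-\delta}$, which tends to $1$ in $L^2(\gamma)$. Hence $\mathrm{ESS}\to1$ and $\mathrm{TV}(p^{\rm dep},\gamma)\to0$. Straightness gives $C_{\rm sc}=0$.

(ii) Take $U_0=-\sin^2\xi$ and the flow (15) with $\eta^2=4sK/n\to0$. For $f_1$ we have $\kappa=-1/2$. Apply (16) at the initial iterate. It shows that $\delta-U(\xi)$ is uniformly bounded and tends to zero in probability for $z\sim\gamma$.

Write the Euler map as $z\mapsto z+u(z)$. The exact time-one map is the identity, and the space and time derivatives of $v$ are bounded. The usual Euler error estimate, applied to the ODE and its variational equation, gives $|u|,\|\nabla u\|\le Ch$.

The exact log weight for the target $\gamma$ is
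$$\tilde g_K=\log\det(I+\nabla u)-z\cdot u-\tfrac12|u|^2=\operatorname{div}u-z\cdot u+O(dh^2).$$
Fix a real $\lambda$. For large $K$, changing variables by $z\mapsto z+\lambda u(z)$ as in (5) gives
$$\mathbb Ee^{\lambda\tilde g_K}\le e^{C_\lambda dh^2}\to1.$$
Taking $\lambda=\pm1$ shows that $\tilde g_K\to0$ in $L^2$. Taking $\lambda=4$ gives uniform integrability, so $e^{\tilde g_K}\to1$ in $L^2$. In particular $\mathrm{TV}(q_K,\gamma)\to0$.

The deployed weight is proportional to $e^{U-\delta+\tilde g_K}$, which also tends to $1$ in $L^2$. Hence $\mathrm{ESS}\to1$ and $\mathrm{TV}(p^{\rm dep},q_K)\to0$.

Finally, the flow does not move $\xi$, so $g_K-g_{2K}=\tilde g_K-\tilde g_{2K}$, and likewise for the next gap. The estimate above also holds at budgets $2K$ and $4K$. Therefore $C_{\rm sc}\to0$ in probability. □
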